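# Towards provable multiscale sampling: exact local mass matrices, learned flows, and logarithmic dependence on the scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally adaptive samplers are designed for targets whose scales vary by a large factor $K$. Such a target is often easy to sample with a suitable position-dependent preconditioner, but a black-box method does not know that preconditioner. We prove that in two broad settings, not knowing it costs only a factor polynomial in the problem size and in $\log K$. Neither log-concavity nor a warm start is required.

We construct (a) an exactly reversible kernel that builds a local mass matrix from gradients and competes with every slowly varying preconditioner on analytic targets, (b) a sampler that competes, in number of target evaluations, with every preconditioner generated by a given linear space of vector fields, and (c) a polynomial-time, piecewise-deterministic version of (b) for affine vector fields. The last samples Neal's funnel and the Rosenbrock distribution in time polynomial in $\log K$. On both targets, the No-U-Turn Bouncy Particle Sampler needs a power of $K$ events, whatever its stopping rule.

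## 1 Introduction

Hierarchical posteriors often contain narrow funnels and thin curved ridges [2]. A step size that suits one region can be wrong by many orders of magnitude in another. Several recent samplers therefore choose their step size locally while keeping the target invariant [3, 4, 5].

Chevallier, Power and Sutton [1] did this for piecewise-deterministic Markov processes (PDMPs). Their Metropolis-adjusted sampler adapts both the numerical step size and the path length. They tested it on a funnel and on a tempered Rosenbrock target, but did not bound its cost in terms of the range of scales.

A stronger remedy is to adapt the geometry. Riemannian samplers [6, 7] use a prescribed metric, and optimal metrics are studied in [8]. Other methods fit a transformation or a metric during the run [9, 10, 11]. The finite-time guarantees that we know for *learning* a preconditioner concern a constant matrix, mainly under log-concavity [12, 13, 14]. No constant matrix straightens a funnel or a curved ridge.

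We ask whether a black-box sampler can do nearly as well as one that is given the best position-dependent preconditioner. We prove three results.

1. **An exact local mass matrix (Theorem 1).** A single reversible kernel, with no warm-up, competes with every slowly varying preconditioner. No parametric form is assumed. For analytic potentials, the overhead is polynomial in the dimension, the relevant energy level and $\log K$.

2. **Learned curved flows (Theorems 2 and 3).** Along a thin curved ridge, a good preconditioner does not vary slowly. Given any dictionary of $m$ vector fields, we compete with every preconditioner that it generates. The overhead in target evaluations per sample is $O(md^2\log^3K)$, up to logarithmic factors for the start and the accuracy.

3. **Polynomial running time (Theorem 4).** For affine vector fields, the proposals are products of matrix exponentials and the entire computation is polynomial.

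We apply these results to Gaussian hierarchical models and to nonparametric families of funnels and ridges. We also prove two lower bounds. Adapting the path length of a straight-line PDMP leaves a power of $K$ in the cost. For curved geometry, the dependence on $m$ cannot be removed.

Several ingredients are borrowed. Auxiliary probe points come from Neal's crumb framework [2], and Thompson and Neal [15] shaped crumbs using gradients. Preconditioning by outer products of gradients appears in [16]. Determinant doubling and guarantees with boundedly many failures come from online learning [17, 18]. Group moves in MCMC appear in [19], and symmetry discovery by vector fields in [20]. Our comparison lemma develops the usual argument from kernel continuity and isoperimetry [21] into a weak Poincaré inequality [22].

Section 2 defines the benchmark and states two tools. Section 3 constructs the exact local kernel, and Section 4 treats curved flows. Section 5 contains the examples and lower bounds, and Section 6 discusses limitations. Technical proofs are in the appendices.

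## 2 Concepts

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U\ge0$ is $C^2$. Fix a level $u\ge1$ and put
$$\Omega=\{U\le u+1\},\qquad \delta=\pi(U>u).$$
We assume that $\Omega$ is compact. The initial law satisfies $\mu_0\le M\pi$. Run lengths depend on $\log M$, so $\mu_0$ may be uniform on a very small ball.

We write $|v|_\Lambda^2=v^\top\Lambda v$ and
$$\mathcal E_P(f)=\tfrac12\iint(f(x)-f(y))^2\,\pi(dx)P(x,dy).$$
The letter $C$ denotes absolute constants. Standard facts about Poincaré inequalities, including tensorisation and bounded perturbation, can be found in [26].

### 2.1 Position-dependent preconditioners

A *preconditioner* is a measurable field $D(x)$ of positive semidefinite matrices. Write $\Gamma(f)=\nabla f^\top D\nabla f$. Fix also a $\pi$-reversible Markov kernel $R$, to be interleaved with our moves. It may be the identity or an existing sampler.

**Definition 1.** $D$ is *admissible with constant* $C_P\ge1$ if $\Gamma(U)\le1$ on $\Omega$ and
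$$\operatorname{Var}_\pi f\le C_P\Big(\int\Gamma(f)\,d\pi+\mathcal E_R(f)+\delta\|f\|_\infty^2\Big)\tag{1}$$
for every Lipschitz $f$ that vanishes outside $\Omega$.

The first condition says that a unit step in the geometry $D$ changes $U$ by at most one, to first order. The second holds when the Riemannian Langevin diffusion with matrix $D$ has relaxation time $C_P$. Reparametrisations are included: if $\pi$ is the image of a well-behaved law under a map $\Phi$, take $D$ proportional to $(\nabla\Phi\nabla\Phi^\top)\circ\Phi^{-1}$.

**Our algorithms never have access to $D$.** They use only bounds on scalar parameters.

### 2.2 Cuts

All our algorithms start from the mass matrix $\Lambda=I$, which may allow steps that are far too large. A *cut* replaces $\Lambda$ by $\Lambda+ss^\top$, where $|s|_{\Lambda^{-1}}\ge1$.

**Lemma 1.** *In dimension $m$, if $K\ge2$ and every cut has $|s|\le K$, there are at most $\lceil6m\log_2K\rceil$ cuts.*

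*Proof.* Each cut at least doubles the determinant. After $j$ cuts, $2^j\le\det\Lambda\le(1+jK^2/m)^m$. But $2^t>1+tK^2$ for all $t\ge6\log_2K$. ∎

### 2.3 From smooth kernels to mixing

Let $A$ be a sub-Markov kernel such that $\pi(dx)A(x,dy)$ is symmetric. It represents accepted moves. Let $P_A$ complete it by staying put. Define the set of low acceptance
$$B=\{x:U(x)\le u,\ A(x,\mathbb R^d)<3/4\}.$$
Let $P_B$ resample from $\pi(\cdot\mid B)$ on $B$ and stay put elsewhere, with $P_B=I$ if $\pi(B)=0$. This kernel is used only in the analysis.

**Lemma 2 (Comparison).** *Let $D$ be admissible and $L\ge1$. Suppose that a kernel $A'\le A$ has the following properties.*

1. *$A(x,\mathbb R^d)-A'(x,\mathbb R^d)\le1/100$ on $\Omega$.*
2. *The functions $A'(\cdot,S)$ are locally Lipschitz near $\Omega$, uniformly in $S$, and $\Gamma(A'(\cdot,S))\le L^2$ almost everywhere on $\Omega$.*

*Then $\tilde P=\frac12I+\frac16(P_A+R+P_B)$ satisfies, with $\Theta=CC_PL^2$,*
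$$\|\mu_0\tilde P^T-\pi\|_{\rm TV}\le Me^{-T/(2\Theta)}+M\sqrt{\Theta\delta}.\tag{2}$$

*Proof.* See Appendix A. ∎

## 3 An Exact Locally Adaptive Mass Matrix

### 3.1 Slowly varying geometry

We probe the target at points that may have very high energy. We therefore use gradients of $W=\log(1+U)$.

**Assumption 1.** There is an admissible $D$ such that, for $x\in\Omega$ and $|y-x|\le1$,
$$D(x)\preceq I,\qquad\nabla W(y)^\top D(x)\nabla W(y)\le1.$$

The second inequality holds, for example, if $\Gamma(W)\le1/2$ everywhere and $D(x)\preceq2D(y)$ for $|x-y|\le1$. The eigenvalues of $D$ may be exponentially small and may vary exponentially across $\Omega$.

The next assumption rules out narrow wells that cannot be detected from outside.

**Assumption 2.** There are $K\ge2$ and $\beta\in(0,1]$ with the following properties.

1. $|\nabla W|\le K$ within distance one of $\Omega$.
2. Let $x\in\Omega$ and $|v|\le1/10$. If $|\frac d{dt}W(x+tv)|\le1/10$ outside a subset of $[0,1]$ of measure at most $\beta$, then $|\frac d{dt}W(x+tv)|\le1/\beta$ throughout $[0,1]$.

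**Lemma 3.** *Suppose that $U$ extends holomorphically to the complex ball of radius $2$ around each point of $\Omega$, with $|1+U|\le K$ there and $K\ge2$. Then Assumption 2 holds with $\beta=1/(25\lceil\log_2K\rceil^2)$.*

*Proof.* See Appendix B. ∎

### 3.2 Algorithm

Set
$$n=\lceil6d\log_2K\rceil,\qquad J=\lceil200n/\beta\rceil,\qquad h=\frac{\beta}{4000(Jd+u)}.$$

> **Algorithm 1: locally preconditioned Metropolis kernel**
>
> **Input:** state $x$.
>
> 1. Draw $j$ uniformly from $\{0,\dots,J-1\}$, and set $\Lambda_0=I$.
> 2. For $i=0,\dots,j-1$:
>    - Draw $r_i$ uniformly from $[\beta/20,1/10]$.
>    - Draw a probe $y_i$ uniformly from $\{y:|y-x|_{\Lambda_i}\le r_i\}$, and put $s=\nabla W(y_i)$.
>    - Set $\Lambda_{i+1}=\Lambda_i+ss^\top$ if $|s|_{\Lambda_i^{-1}}\ge1$, and $\Lambda_{i+1}=\Lambda_i$ otherwise.
> 3. Draw $x'$ uniformly from $\{x':|x'-x|_{\Lambda_j}\le h\}$.
> 4. If $|y_i-x'|_{\Lambda_i}\le r_i$ for all $i<j$, accept $x'$ with probability $1\wedge\pi(x')/\pi(x)$. In all other cases return $x$.

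**Theorem 1 (Exact local adaptation).** *Let $P_A$ be the kernel of Algorithm 1.*

1. *$P_A$ is $\pi$-reversible, whether or not Assumptions 1 and 2 hold.*
2. *Under these assumptions, its acceptance probability is at least $0.97$ at every $x$ with $U(x)\le u$.*
3. *Under the same assumptions, $\frac23I+\frac16(P_A+R)$ satisfies (2) with $\Theta=CC_P\,dn/h^2$.*

*In the setting of Lemma 3, a step uses $O(d\log^3K)$ gradients and $\Theta=O\big(C_P\,d^2(d^2+u)^2\log^{11}K\big)$.*

*Proof.* **Reversibility.** Condition on $j$ and the radii. Each $\Lambda_i$ is a function of the probes alone. The joint density of $x\sim\pi$, the probes and an accepted $x'$ is
$$\big(\pi(x)\wedge\pi(x')\big)\,\mathbf 1\{|x-x'|_{\Lambda_j}\le h\}\prod_{i<j}\mathbf 1\{|y_i-x|_{\Lambda_i}\le r_i\}\,\mathbf 1\{|y_i-x'|_{\Lambda_i}\le r_i\},$$
divided by ellipsoid volumes that depend only on the probes. This is symmetric in $x$ and $x'$.

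**Acceptance.** Fix $x$ with $U(x)\le u$. Since $\Lambda_i\preceq\Lambda_j$, the $i$-th check passes whenever $|y_i-x|_{\Lambda_i}\le r_i-h$. Some check therefore fails with probability at most $20Jdh/\beta\le1/200$.

Let $p_i$ be the conditional probability, given $\Lambda_i$, that probe $i$ would produce a cut. Lemma 1 gives $\sum_{i<J}\mathbb Ep_i\le n$. Hence $\mathbb Ep_j\le n/J\le\beta/200$.

Put $v=(x'-x)/(10h)$, so that $|v|\le|v|_{\Lambda_j}\le1/10$. For $t$ uniform on $[\beta/2,1]$, the point $x+tv$ is distributed as probe $j$. If it would produce no cut, then $|v\cdot\nabla W(x+tv)|\le1/10$. By Markov's inequality, with probability at least $0.99$ this bound fails on a subset of $[0,1]$ of measure at most $\beta$.

On that event, Assumption 2 gives $|W(x')-W(x)|\le10h/\beta$. Thus
$$U(x')-U(x)\le(1+u)(e^{10h/\beta}-1)\le40uh/\beta\le0.01.$$
The acceptance probability is at least $0.985e^{-0.01}>0.97$.

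**Smoothness.** Let $x\in\Omega$ and $v=D(x)^{1/2}e$ with $|e|=1$. By Assumption 1, $|v|\le1$ and each cut adds at most one to $|v|_\Lambda^2$. So $|v|_{\Lambda_i}^2\le1+n$ throughout any run from $x$.

Translating the uniform law on the unit ball by $z$ changes it by at most $\sqrt d\,|z|$ in total variation. Couple the runs from $x$ and $x+tv$ one draw at a time. While the probes agree, so do the matrices. The probes and the proposal therefore agree except with probability
$$t\sqrt{d(1+n)}\,(20J/\beta+1/h)\le2t\sqrt{d(1+n)}/h.$$
Given these draws, the acceptance probability depends on the starting point only through its energy, in a $1$-Lipschitz way. Hence, at points of differentiability,
$$\Gamma(A(\cdot,S))^{1/2}\le2\sqrt{d(1+n)}/h+1.$$
The same coupling in arbitrary directions gives the uniform local Lipschitz property. Apply Lemma 2 with $A'=A$. The set $B$ is empty by part 2. ∎

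## 4 Learning Curved Flows

### 4.1 Dictionaries and proposals

A *dictionary* is a list $e_1,\dots,e_m$ of $C^1$ vector fields that includes $\partial_1,\dots,\partial_d$. Put
$$w_c=\sum_kc_ke_k,\qquad s(x)=\big(e_k(x)\cdot\nabla U(x)\big)_{k\le m}.$$
The derivative of $U$ along $w_c$ is $c\cdot s(x)$. It is linear in $c$, so cuts can be made in coefficient space.

**Assumption 3.**

1. There is an admissible $D=\sum_iw_{c_i}w_{c_i}^\top$, with unknown $c_i\in\mathbb R^m$ satisfying $\sum_i|c_i|^2\le1$.
2. On $\Omega$, the quantities $|x|$, $|s|$, $\|\nabla s\|$ and $\|[e_1,\dots,e_m]\|$ are at most $K$, where $K\ge\max(m,2)$.

This section needs no analyticity and no slow variation. Put $n=\lceil6m\log_2K\rceil$. After at most $n$ cuts at points of $\Omega$, we have $I\preceq\Lambda\preceq K^7I$.

A *$\Lambda$-path of length $t_*$* is an absolutely continuous curve on $[0,t_*]$ with $\dot\gamma=w_{c(t)}(\gamma)$ and $|c(t)|_\Lambda\le1$. Put $\ell=1/100$, and let $\mathcal X$ be the closed ball of radius $2K$ about the origin.

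A proposal from $x$ draws an endpoint $y$, a $\Lambda$-path from $x$ to $y$, and a volume factor $\omega$. It does not evaluate the target. The move is accepted with probability $1\wedge\omega\pi(y)/\pi(x)$, which defines a kernel $A$ of accepted moves.

**Definition 2.** A family of proposals is *$L$-regular*, with $L\ge1$, if the following hold whenever $I\preceq\Lambda\preceq K^7I$.

1. $\pi(dx)A(x,dy)$ is symmetric.
2. From $x\in\Omega$, with probability at least $0.99$, the path has length at most $\ell$ and $\omega\ge0.99$.
3. There is $A'\le A$, with $A(x,\mathbb R^d)-A'(x,\mathbb R^d)\le1/100$, such that
$$\sup_S|A'(x,S)-A'(x',S)|\le Lt|c|_\Lambda+|U(x)-U(x')|$$
whenever the flow of $w_c$ takes $x$ to $x'$ in time $t$ inside $\mathcal X$.

Call a proposal *steep* if its path has length at most $\ell$ and $U(y)>U(x)+2\ell$.

**Lemma 4.** *Given a steep proposal from $x$ with $U(x)\le u$, one can find $z\in\Omega$ with $|s(z)|_{\Lambda^{-1}}\ge1$ using $\lceil2\log_2K\rceil$ evaluations of $U$.*

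*Proof.* The function $\psi(t)=U(\gamma(t))-U(x)-2t$ is zero at the start of the path and positive at its end. Bisection gives $t_0<t_1\le t_0+K^{-2}$ with $\psi(t_0)\le0<\psi(t_1)$. Take $z=\gamma(t_0)$.

Let $t_*=\inf\{t\ge t_0:\psi(t)>0\}$. Then $|s(\gamma(t_*))|_{\Lambda^{-1}}\ge2$, since otherwise $\psi$ would decrease near $t_*$. On $[t_0,t_*]$ the path stays in $\Omega$, where $s\circ\gamma$ is $K^2$-Lipschitz. As $\Lambda\succeq I$, the claim follows. ∎

### 4.2 Algorithm

For $N$ runs and a failure probability $\eta\in(0,1)$, set
$$\Theta=CC_PL^2n,\qquad T=\lceil2\Theta\log(4NM/\eta)\rceil,\qquad k=\lceil5\log(4N/\eta)\rceil.$$

> **Algorithm 2: sampling with learned flows**
>
> Set $\Lambda=I$. For each of $N$ runs, draw $x\sim\mu_0$ and repeat the following $T$ times.
>
> 1. Draw $k$ independent test proposals from $x$. If one is steep, find $z$ by Lemma 4, replace $\Lambda$ by $\Lambda+s(z)s(z)^\top$, and abandon the run.
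> 2. Otherwise update $x$ with the kernel $\frac23I+\frac16(P_A+R)$.
>
> A completed run returns its final state. The matrix $\Lambda$ is kept between runs. Halt if more than $n$ updates of $\Lambda$ are requested.

**Theorem 2 (Learning with few failures).** *Suppose that Assumption 3 holds, the proposals are $L$-regular, and $\delta\le\eta^2/(16N^2M^2T)$. Algorithm 2 can be coupled with independent $Z_1,\dots,Z_N\sim\pi$ so that, with probability at least $1-\eta$:*

1. *at most $n$ runs are abandoned;*
2. *every other run $i$ returns $Z_i$.*

*Each run uses $O(Tk+\log K)$ evaluations of $U$ and at most $T$ steps of $R$. Apart from $R$, at most $n$ gradients are evaluated in total.*

To obtain one sample, choose a run uniformly, and substitute any other output if that run was abandoned. The total variation error is at most $n/N+\eta$.

*Proof.* Condition on the history before a run, and suppose that all earlier cuts were made in $\Omega$. There are at most $n$ of them, by Lemma 1. Since $\sum_i(c_i\cdot s(z))^2=\Gamma(U)(z)\le1$ on $\Omega$,
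$$\sum_i|c_i|_\Lambda^2\le1+n.$$
Regularity now gives $\Gamma(A'(\cdot,S))\le2L^2(1+n)+2$. The constant fields give the local Lipschitz property. So Lemma 2 applies to a chain $(Y_t)$ with kernel $\tilde P$ and initial law $\mu_0$. It shows that $Y_T$ is within $\eta/(2N)$ of $\pi$ in total variation.

Couple the run with $(Y_t)$ until it is abandoned or first visits $B$. A proposal that satisfies part 2 of Definition 2 and is not steep is accepted with probability at least $0.99e^{-0.02}>0.97$. At $x\in B$, the probability $p$ of a steep proposal therefore satisfies $0.97(0.99-p)<3/4$, so $p>1/5$. The first visit to $B$ escapes detection with probability at most $(4/5)^k\le\eta/(4N)$.

The law of each $Y_t$ is at most $M\pi$. Hence $U(Y_t)>u$ for some $t<T$ with probability at most $TM\delta\le\eta/(4N)$.

Outside these two events, the run either returns $Y_T$ or makes a cut in $\Omega$. Couple $Y_T$ maximally with a variable $Z_i$ whose conditional law given the history is $\pi$. These variables are independent. A union bound over the runs completes the proof. ∎

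### 4.3 Arbitrary dictionaries

It remains to construct regular proposals. The difficulty is that the fields need not commute, while $\Lambda$ can be extremely anisotropic. We first solve this without restricting computation, using a Sinkhorn scaling [23].

**Theorem 3.** *Every dictionary has an $L$-regular family of proposals with $L=Cd\log K$. With these proposals, a run of Algorithm 2 uses*
$$O\big(C_P\,md^2\log^3K\,\log(4NM/\eta)\log(4N/\eta)\big)$$
*evaluations of $U$.*

*Proof.* Let $\rho(x,y)$ be the infimum of the lengths of $\Lambda$-paths from $x$ to $y$ within $\mathcal X$. This is a metric. Straight segments show that $\rho(x,y)\le K^4|x-y|$. For $h\in(0,1)$, define
$$(\mathcal Ka)(x)=\int_{\mathcal X}e^{-\rho(x,y)/h}a(y)\,dy.$$
Birkhoff's theorem [24] says that an operator with a continuous, strictly positive kernel on a compact set is a strict contraction in Hilbert's projective metric. Taking reciprocals is an isometry. So $a\mapsto1/\mathcal Ka$ fixes a ray, and after rescaling we have a positive continuous $a$ with $a\,\mathcal Ka=1$. Thus
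$$q(x,y)=a(x)a(y)e^{-\rho(x,y)/h}$$
is a symmetric transition density on $\mathcal X$.

Propose $y\sim q(x,\cdot)$, with $\omega=1$ and a path of length at most $2\rho(x,y)$. Such a path can be chosen measurably from a countable family, with straight segments added at its ends. Make no move from outside $\mathcal X$. Part 1 of Definition 2 holds.

Since $a=1/\mathcal Ka$, the function $\log a$ is $1/h$-Lipschitz for $\rho$. Hence $\log q(\cdot,y)$ is $2/h$-Lipschitz, which proves part 3 with $A'=A$ and $L=2/h$.

Shrinking $\mathcal X$ about $x$ by the factor $h/(4K^5)$ gives a subset on which $\rho(x,\cdot)\le h$. Therefore
$$1\ge a(x)^2\int_{\mathcal X}e^{-2\rho(x,y)/h}dy\ge a(x)^2e^{-2}\Big(\frac h{4K^5}\Big)^d\operatorname{vol}(\mathcal X).$$
Applying this bound at both $x$ and $y$ gives
$$\mathbb P\big(\rho(x,y)>\ell/2\big)\le e^2(4K^5/h)^de^{-\ell/(2h)}.$$
This is at most $0.01$ when $1/h=Cd\log K$, which proves part 2. ∎

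### 4.4 Affine flows in polynomial time

The *affine dictionary* consists of the fields $\partial_i$ and $x_j\partial_i$, so $m=d(d+1)$. Identify $w_c$ with a $(d+1)\times(d+1)$ matrix whose last row is zero, acting on $(x,1)$. Then $|c|$ is the Frobenius norm, and the flow is a matrix exponential.

Let $b_1,\dots,b_m$ be orthogonal eigenvectors of $\Lambda$, scaled so that $|b_a|_\Lambda=1$. For a large absolute constant $C_0$, set
$$J=\lceil C_0m^2\log K\rceil,\qquad h=\frac1{200J\sqrt m}.$$

> **Algorithm 3: piecewise-deterministic proposal**
>
> 1. Draw $j$ uniformly from $\{1,\dots,J\}$.
> 2. Independently draw $a_1,\dots,a_j$ uniformly from $\{1,\dots,m\}$, and $t_1,\dots,t_j$ from the density $\varrho(t)=(h-|t|)_+/h^2$.
> 3. Put $g=e^{t_1b_{a_1}}\cdots e^{t_jb_{a_j}}$. Propose $y=gx$ along the successive flows, with $\omega=\det g$.

Let $\mu$ be the law of $g$. The next lemma is the main technical step.

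**Lemma 5 (Uniform smoothing).** *There is a measure $\mu'\le\mu$, of mass at least $0.99$, whose image $\mu'_w$ under $g\mapsto ge^w$ satisfies*
$$\int|d\mu'_w-d\mu'|\le\frac{CJ^2m^2\log K}{h}\,|w|_\Lambda$$
*for every affine field $w$.*

*Proof.* See Appendix C. ∎

**Theorem 4.** *Algorithm 3 is $L$-regular with $L=\operatorname{poly}(d,\log K)$. With this proposal, a run of Algorithm 2 uses*
$$C_P\operatorname{poly}\big(d,\log K,\log(4NM/\eta)\big)$$
*target evaluations, steps of $R$ and standard matrix operations.*

Matrix operations include exponentials and symmetric eigendecompositions, in exact arithmetic.

*Proof.* The law $\mu$ is invariant under inversion. The substitution $(x,g)\mapsto(gx,g^{-1})$ preserves the measure $\min\{\pi(x),\det g\,\pi(gx)\}\,dx\,\mu(dg)$. This proves symmetry. The path has length at most $Jh\le\ell$, and $|\log\det g|\le Jh\sqrt d\le1/200$.

Define $A'$ by replacing $\mu$ with $\mu'$. If $x'=e^{tw}x$, then
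$$A'(x',S)=\int\mathbf 1_S(gx)\Big(1\wedge\frac{e^{-t\operatorname{tr}w}\det g\,\pi(gx)}{\pi(x')}\Big)\mu'_{tw}(dg).$$
The function $r\mapsto1\wedge e^r$ is $1$-Lipschitz, and $|\operatorname{tr}w|\le\sqrt d\,|w|_\Lambda$. Lemma 5 now gives part 3 of Definition 2. The cost follows from Theorem 2. ∎

## 5 Examples and Lower Bounds

### 5.1 Gaussian hierarchical models

Consider a Gaussian linear hierarchical model with latent variables $z$ and log-scales $y$, where $y$ has an isotropic Gaussian prior. After the linear normalising terms are absorbed into $y_0$, its posterior potential is
$$U(y,z)=\frac{|y-y_0|^2}{2a^2}+\frac12\sum_jr_j^2,\qquad r_j=e^{-\alpha_j\cdot y}(v_j\cdot z-b_j).$$
Take $a\ge1$ and $|\alpha_j|\le1$. There may be any number of terms, with any data $b_j$ and any spanning family $(v_j)$.

The conditional precision of $z$ is $H(y)=\sum_je^{-2\alpha_j\cdot y}v_jv_j^\top$. Rescale $z$ so that $H\succeq I$ on $\Omega$. An excessive rescaling affects the bounds below only through $\log K$.

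**Proposition 1.** *Suppose that the posterior marginal of $y$ has Poincaré constant at most $C_y$, where $C_y\ge1$. Then Assumption 1 and the hypothesis of Lemma 3 hold, with*
$$C_P=Cu^2(d+u)C_y,\qquad K=C\big(u+\max_\Omega\operatorname{tr}H\big).$$

Thus Algorithm 1 is within a polynomial factor of Langevin dynamics on the model with $z$ integrated out. Here $\delta$ decays exponentially in $u$, because $e^{-U/2}$ is integrable.

*Proof.* For any numbers $t_j$,
$$\Big|\sum_jt_je^{-\alpha_j\cdot y}v_j\Big|_{H^{-1}}^2\le\sum_jt_j^2.\tag{3}$$
Hence $|\nabla_zU|_{H^{-1}}^2\le2U$. Also $|\nabla_yU|\le3(1+U)$, and $H(y')\preceq e^2H(y)$ for $|y-y'|\le1$. So $D=\operatorname{diag}(I,H^{-1})/(Cu^2)$ satisfies the pointwise conditions of Definition 1 and Assumption 1.

Let $f$ be Lipschitz and vanish outside $\Omega$. Then
$$\nabla_y\mathbb E(f\mid y)=\mathbb E(\nabla_yf\mid y)-\operatorname{Cov}(f,\nabla_yU\mid y).$$
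The covariance vanishes unless the slice at $y$ meets $\Omega$. On such a slice, $\mathbb E(\sum_jr_j^2\mid y)\le d+2u+2$. For a unit vector $e$, the Gaussian Poincaré inequality and (3) give $\operatorname{Var}(e\cdot\nabla_yU\mid y)\le4(d+2u+2)$. Therefore
$$|\nabla_y\mathbb E(f\mid y)|^2\le2\mathbb E(|\nabla_yf|^2\mid y)+8(d+2u+2)\operatorname{Var}(f\mid y).$$
We also have $\operatorname{Var}(f\mid y)\le\mathbb E(|\nabla_zf|^2_{H^{-1}}\mid y)$. The law of total variance now gives (1).

Finally, a complex displacement of length at most two changes $r_j$ to a number of modulus at most $e^2(|r_j|+2e^{-\alpha_j\cdot y}|v_j|)$. This gives the bound $K$. ∎

### 5.2 Funnels and curved ridges

For $\kappa\ge2$, a *base law* is a law proportional to $e^{-V}$, with Poincaré constant at most $\kappa$, where $V$ is $C^2$ and
$$V(0)=\min V=0,\qquad\|\nabla^2V\|\le\kappa,\qquad V(z)\ge|z|^2/\kappa-\kappa.$$
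It need not be log-concave. For $a\ge1$, consider the following targets.

- **Funnels:** $X=(aY,e^{aY}Z)$, where $Y\in\mathbb R$ and $Z\in\mathbb R^{d-1}$ are independent. They have arbitrary base laws if $d\ge3$, and are standard normal if $d=2$.
- **Ridges:** $X=(Y,Q(Y)+e^{-a}Z)$, where $(Y,Z)$ has a base law on $\mathbb R^d$. The map $Q$ is quadratic, with $Q(0)=0$ and coefficients bounded by $a$.

**Proposition 2.** *Let $\pi$ be an unknown rotation of one of these laws. Given only $d,\kappa,a,\varepsilon$ and access to $U$ and $\nabla U$, Algorithms 2 and 3 produce a sample within $\varepsilon$ of $\pi$ in total variation, in time $\operatorname{poly}(d,\kappa,a,1/\varepsilon)$.*

*Proof.* Rotations preserve the span and norm of the affine dictionary, so we may ignore the rotation. Write $X=\Phi(Y,Z)$ and $F=f\circ\Phi$. Let $R$ be random-walk Metropolis with standard normal increments.

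For a ridge, $\Phi$ carries the coordinate fields to $(\mathbf e_i,\partial_iQ(y))$ and $(0,e^{-a}\mathbf e_i)$, where $\mathbf e_i$ are coordinate vectors. These fields are affine in $x$. Their energy is $\Gamma_0(f)=|\nabla F|^2$, so $\operatorname{Var}f\le\kappa\int\Gamma_0(f)\,d\pi$.

For a funnel, $\Phi$ carries $\partial_y$ to $a(\partial_1+\sum_{i\ge2}x_i\partial_i)$. It carries the fields $z_j\partial_{z_i}$ to the fields $x_j\partial_i$ with $i,j\ge2$. These are again affine, with energy
$$\Gamma_0(f)=(\partial_yF)^2+|z|^2|\nabla_zF|^2.$$
For $d\ge3$, Lemma 6 in Appendix D and tensorisation give $\operatorname{Var}f\le16\kappa^2\int\Gamma_0(f)\,d\pi$.

For $d=2$, let $\bar f=\mathbb E(f\mid\operatorname{sign}Z)$. The variable $\log|Z|$ has a fixed log-concave law, so $\|f-\bar f\|_2^2\le C\int\Gamma_0(f)\,d\pi$. The density of $\pi$ is at least $1/(Ca)$ on $[-1,1]^2$. Thus $R$ has stationary flow at least $1/(Ca)$ between the two signs, and
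$$\operatorname{Var}\bar f\le Ca\,\mathcal E_R(\bar f)\le Ca\big(\mathcal E_R(f)+\|f-\bar f\|_2^2\big).$$
This gives (1) for $\Gamma_0$ in the remaining case.

In every case, $U\circ\Phi$ is the base potential plus an affine function of slope at most $ad$. For a radius $r\ge1$, let $u$ be the maximum of $U\circ\Phi$ on the ball of radius $r$, with $U$ normalised so that $u\ge1$. Then $\Phi^{-1}(\Omega)$ lies in a ball of radius $\operatorname{poly}(d,\kappa,a,r)$. On $\Omega$, $\Gamma_0(U)$ is polynomially bounded, as are the coefficients of the fields. Dividing the fields by a polynomial gives Assumption 3, with $C_P$ and $\log K$ polynomial in $d,\kappa,a,r$.

Take $\mu_0$ uniform on the ball of radius $e^{-a}$ about the origin. Then $\log M\le\operatorname{poly}(d,\kappa,a)$. Also
$$\delta\le\exp\big(\operatorname{poly}(d,\kappa)-r^2/(2\kappa)\big).$$
Set $N=\lceil2n/\varepsilon\rceil$ and $\eta=\varepsilon/2$. The condition on $\delta$ in Theorem 2 then holds for some $r=\operatorname{poly}(d,\kappa,a,\log(1/\varepsilon))$. Apply Theorems 2 and 4. ∎

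### 5.3 Adapting the path length is not enough

Let $\pi$ be the law of $(aY,e^{aY}Z)$ or of $(Y,Y^2+e^{-a}Z)$, with $Y,Z$ independent standard normals. Let $(X_t,V_t)_{t\in\mathbb R}$ be a stationary process with marginal $\pi\otimes\mathrm{Unif}(S^1)$. Assume that $X$ is continuous, $\dot X=V$, and $V$ is right-continuous and constant between events.

**Proposition 3.** *Suppose that a $\pi$-reversible kernel, started at $X_0$, returns $X_\tau$ for some random time $\tau$. Let $\mathsf N$ count the events strictly between $0$ and $\tau$. Then its spectral gap is at most $Ce^{-a/8}(1+\mathbb E\mathsf N)$.*

This covers the exact No-U-Turn Bouncy Particle Sampler of [1] with any stopping criterion allowed there. Its relaxation cost is exponential in $a$, while the cost in Proposition 2 is polynomial.

*Proof.* Put $\lambda=e^{-a/2}$ and $k=\lceil\lambda^{-1/4}\rceil$. For the funnel, take $\mathcal N=\{x_1\le-a\}$ and $G=\{|x_2|\le\lambda\}$. For the ridge, take $\mathcal N=\mathbb R^2$ and $G=\{|x_2-x_1^2|\le\lambda\}$. By Markov's inequality, the points outside $G$ and within distance one of $\mathcal N$ have mass at most $3\lambda$.

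If $x$ and $x+k^{-2}v$ both lie in $G$, then $|v\cdot\nu|\le2\lambda k^2+k^{-2}$, where $\nu=(0,1)$ or $(-2x_1,1)$ respectively. Since $|\nu|\ge1$, a uniform unit vector $v$ satisfies this with probability at most $2\lambda k^2+k^{-2}$.

Divide $[-1/k,1/k]$ into $2k$ intervals of length $k^{-2}$. If $|\tau|>1/k$ and $\mathsf N<k$, one of them has no event in its interior. Stationarity and a union bound give
$$\mathbb P(X_0\in\mathcal N,\ |\tau|>1/k)\le\frac{\mathbb E\mathsf N}k+2k\big(6\lambda+2\lambda k^2+k^{-2}\big)\le\frac{C(1+\mathbb E\mathsf N)}k.$$
Take $f=1\wedge(-a-x_1)_+$ for the funnel and $f=1\wedge(x_1)_+$ for the ridge. Each is $1$-Lipschitz, vanishes outside $\mathcal N$, and has variance at least $1/C$. By reversibility, its Dirichlet form is at most $k^{-2}+C(1+\mathbb E\mathsf N)/k$. ∎

### 5.4 The size of the dictionary matters

**Proposition 4.** *Fix $p>0$. For large $m$, there is a dictionary of $m+2$ fields in the plane and a family of targets satisfying Assumption 3, with*
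$$R=I,\quad C_P=O(\log m),\quad K=m^{O(1)},\quad M=O(1),\quad\delta\le m^{-p}.$$
*Any algorithm making fewer than $m$ evaluations of $(U,\nabla U)$ has total variation error at least $1/C$ on one of these targets.*

In particular, no sampler has cost $\operatorname{poly}(d,C_P,\log K)$ against all admissible preconditioners.

*Proof.* Let $\sigma$ be a smooth step, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with values in $[0,1]$. For $|\theta_i|\le1/m$, put
$$q(x_1)=\sum_{i=1}^m\theta_i\sigma(mx_1-i+1),\qquad z=m^3(x_2-q(x_1)),\qquad U=\tfrac12|x|^2+\psi(z).$$
Here $b^2=2(p+4)\log m$. The function $\psi$ is even and nondecreasing in $|z|$. It equals $z^2/2$ for $|z|\le b$, is constant for $|z|\ge b+1$, and has first two derivatives $O(b)$. Take $u=b^2/2-1$.

The tube $\{|z|\le b\}$ contains $\Omega$. On it, in coordinates $(x_1,z)$, the target is comparable to a standard Gaussian. It follows that $\delta\le Cm^3e^{-b^2/2}\le m^{-p}$.

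The Gaussian Poincaré inequality on a strip gives (1) for the fields $\partial_1+q'\partial_2$ and $m^{-3}\partial_2$. The mass outside the tube is absorbed by the last term of (1). The derivatives of $U$ along these fields are $O(b)$ on $\Omega$. Dividing them by $Cb$ proves Assumption 3 for the dictionary
$$\partial_1,\qquad\partial_2,\qquad m\sigma'(mx_1-i+1)\partial_2\quad(i\le m).$$
Take $\mu_0$ uniform on $[-1,0]\times[-m^{-3},m^{-3}]$.

Now draw the $\theta_i$ independently and uniformly. Consider a virtual run in which query $j$ is answered truthfully if $x_1\le j/m$, and from $\frac12|x|^2+\psi(b+1)$ otherwise. Query $j$ depends only on $\theta_1,\dots,\theta_{j-1}$ and the algorithm's randomness. If it has $x_1>j/m$, then $q(x_1)$ contains $\theta_j$ with coefficient one. The query therefore has $|z|\le b+1$ with probability at most $(b+1)/m^2$.

Treat the output as query $m$. With probability at least $1-(b+1)/m$, the real and virtual runs agree and the output misses $\{x_1>1,\ |z|\le b\}$. This set has target mass at least $1/C$. ∎

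## 6 Discussion

A black-box sampler can adapt to an unknown position-dependent geometry at a cost polynomial in the logarithm of the range of scales. It never has to identify that geometry. The samplers begin with steps that are too large and shrink only the directions that a gradient shows to be unsafe. There are few such cuts, and each has a bounded effect on the directions of any competing preconditioner.

The results have several limitations.

- The polynomial exponents are large, especially in Theorem 4. We have not run experiments and make no claim about practical efficiency.
- Theorem 3 counts target evaluations only. Polynomial running time for dictionaries beyond the affine one remains open.
- The run length in Theorem 1 is logarithmic in the inverse error, for a given level $u$. For a single sample, Theorem 2 needs about $n/\varepsilon$ runs, although this cost is shared when many samples are drawn.
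- Proposition 3 concerns exact straight-line processes. It does not cover every Metropolised approximation of them.

A natural next step is to combine the two constructions into one exactly reversible kernel that learns curved flows within each transition.

## A Proof of Lemma 2

Let $f$ be bounded, with oscillation $o=\sup f-\inf f$. Subtract a constant so that $\int_Bf\,d\pi=0$ and $|f|\le o$. Then $\mathcal E_{P_B}(f)=\int_Bf^2d\pi$.

Put $S_t=\{f>t\}$ for $t>0$ and $S_t=\{f<t\}$ for $t<0$. Let $\chi:\mathbb R\to[0,1]$ be $C^1$, equal to $1$ up to $u$ and to $0$ from $u+1$, with $|\chi'|\le2$. Let $\zeta(r)=1\wedge(4r-1)_+$. Define
$$\varphi_t=\chi(U)\,\zeta(A'(\cdot,S_t)),\qquad\varphi=\int_{-o}^o\operatorname{sign}(t)\,\varphi_t\,dt.$$
The function $\varphi$ is Lipschitz, vanishes outside $\Omega$, and satisfies $|\varphi|\le2o$. Replacing $\varphi_t$ by $\mathbf 1_{S_t}$ in the integral gives $f$.

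Call $(x,t)$ *exceptional* if $U(x)>u$, or $x\in B\cap S_t$, or
$$\int|\mathbf 1_{S_t}(x)-\mathbf 1_{S_t}(y)|\,A(x,dy)\ge1/5.$$
Suppose that $(x,t)$ is not exceptional. If $x\in S_t$, then $A'(x,S_t)>\frac34-\frac15-\frac1{100}>\frac12$. If $x\notin S_t$, then $A'(x,S_t)<\frac15$. In both cases $\varphi_t(x)=\mathbf 1_{S_t}(x)$ and $\nabla\varphi_t(x)=0$. At almost every exceptional pair, $\Gamma(\varphi_t)^{1/2}\le2+4L\le6L$.

Let $\Delta(x)$ be the measure of the exceptional $t\in[-o,o]$. We have shown that $|\varphi-f|\le\Delta$ and $\Gamma(\varphi)\le36L^2\Delta^2$ almost everywhere. Moreover,
$$\Delta(x)\le2o\,\mathbf 1\{U(x)>u\}+|f(x)|\mathbf 1_B(x)+5\int|f(x)-f(y)|\,A(x,dy).$$
Hence $\|\Delta\|_2^2\le C(\mathcal E_{\tilde P}(f)+\delta o^2)$. We also have
$$\mathcal E_R(\varphi)\le2\mathcal E_R(f)+4\|\Delta\|_2^2,\qquad\operatorname{Var}f\le2\operatorname{Var}\varphi+2\|\Delta\|_2^2.$$
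Applying (1) to $\varphi$ gives
$$\operatorname{Var}f\le\Theta\big(\mathcal E_{\tilde P}(f)+\delta o^2\big).$$

The operator $\tilde P$ is positive semidefinite, so
$$\operatorname{Var}(\tilde Pf)\le\operatorname{Var}f-\mathcal E_{\tilde P}(f)\le(1-1/\Theta)\operatorname{Var}f+\delta o^2.$$
Oscillation does not increase under $\tilde P$. Iterating with $f=d\mu_0/d\pi$ gives $\operatorname{Var}(\tilde P^Tf)\le M^2(e^{-T/\Theta}+\Theta\delta)$. Reversibility and the Cauchy–Schwarz inequality give (2). ∎

## B Proof of Lemma 3

Cauchy's estimate gives $|\nabla W|\le|\nabla U|\le K$ within distance one of $\Omega$.

Let $r=\lceil\log_2K\rceil$ and $F(t)=1+U(x+tv)$. This function is holomorphic and bounded by $K$ for $|t|<20$. Hence $F'$ is within $0.01$ of its degree-$r$ Taylor polynomial $P$ on $[0,1]$.

The Remez inequality [25, Section 5.1] states that, if $G\subset[0,1]$ has measure at least $1-\beta$, then
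$$\sup_{[0,1]}|P|\le T_r\Big(\frac{1+\beta}{1-\beta}\Big)\sup_G|P|,$$
where $T_r$ is the Chebyshev polynomial. The factor is at most $\big((1+\sqrt\beta)/(1-\sqrt\beta)\big)^r$, which is at most $2$ for $\sqrt\beta=1/(5r)$.

If $|F'|\le F/10$ on such a set $G$, then, since $F\ge1$,
$$\sup|F'|\le\tfrac15\sup F+0.03\le\tfrac14\sup F.$$
Thus $\inf F\ge\frac34\sup F$, and $|F'/F|\le1/3$ on $[0,1]$. ∎

## C Proof of Lemma 5

We compensate right multiplication of $g$ by changing the times $t_i$, and then integrate by parts, as in Malliavin calculus. A determinant argument shows that the compensation is usually small. A count of zeros bounds its derivatives.

**Step 1: the compensation.** Let $g_i$ be the product of the first $i$ factors, and write $\operatorname{Ad}(g)w=gwg^{-1}$. View affine fields as vectors in $\mathbb R^m$, and put
$$p_i=\operatorname{Ad}(g_{i-1})b_{a_i},\qquad Z_j=[p_1,\dots,p_j],\qquad G_j=Z_jZ_j^\top.$$
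Then $\partial g_j/\partial t_i=p_ig_j$.

We have $K^{-4}\le|b_a|\le1$. Whenever $\sum|t_i|\le2Jh$, even for complex times,
$$\|\operatorname{Ad}(g_i)-I\|\le e^{4Jh}-1\le\frac1{40\sqrt m}.\tag{4}$$
Call the word $(a_1,\dots,a_j)$ *complete* if it contains every index. In a complete word, choose one occurrence of each index. By (4), the corresponding vectors $p_i/|b_{a_i}|$ form a matrix within $1/40$ of an orthogonal matrix. So, for real times,
$$\tfrac14K^{-8}I\preceq G_j\preceq4jI.\tag{5}$$
For a complete word, define the $j\times m$ matrix
$$V_j=Z_j^\top G_j^{-1}\operatorname{Ad}(g_j)[b_1,\dots,b_m],\qquad\kappa_j=\|V_j\|_F^2.$$
If $w=\sum_a\theta_ab_a$, then $|\theta|=|w|_\Lambda$ and $Z_jV_j\theta=\operatorname{Ad}(g_j)w$. For a smooth function $f$ of a matrix, it follows that
$$\frac d{d\tau}f(g_je^{\tau w})\Big|_{\tau=0}=(V_j\theta)\cdot\nabla_tf(g_j).\tag{6}$$

**Step 2: the compensation is usually small.** Extend the random word to length $J+1$. Column $a$ of $V_j$ has squared norm $|\operatorname{Ad}(g_j)b_a|_{G_j^{-1}}^2$, and $a_{j+1}$ is uniform. Conditionally on a complete prefix of length $j$,
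$$\mathbb E[\log\det G_{j+1}-\log\det G_j]=\frac1m\sum_a\log\big(1+|\operatorname{Ad}(g_j)b_a|^2_{G_j^{-1}}\big)\ge\frac{\log(1+\kappa_j)}m.$$
Summing and using (5),
$$\sum_{j\le J}\mathbb P(\text{complete at }j,\ \kappa_j>1)\le m^2\log_2\big(16(J+1)K^8\big).$$
The expected number of incomplete prefixes is at most $m(1+\log m)$, by the coupon collector bound. Recall that $m\le K$. If $C_0$ is large enough, then for uniform $j$ the word is complete and $\kappa_j\le1$ with probability at least $0.99$.

Choose a $C^1$ function $\xi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $|\xi'|\le2$. Let $\mu'$ be the law of $g_j$ weighted by $\mathbf 1\{\text{complete}\}\,\xi(\kappa_j)$. Then $\mu'\le\mu$, and its mass is at least $0.99$.

**Step 3: the compensation has bounded variation.** Fix a complete word and all times except $t_i=z$. An entry of $V_j$ has the form $v(z)=P(z)/Q(z)$, where $Q=\det G_j$ and $P$ is given by the adjugate formula. Both $P$ and $Q$ are entire. By (4) and (5),
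$$|P|,|Q|\le(4J)^m\quad\text{for }|z|\le2h,\qquad Q(0)\ge(4K^8)^{-m}.$$
Let $y\in[-2,2]$ with $y\ne v(0)$. By Jensen's formula, the number of zeros of $P-yQ$ in $|z|\le h$ is at most
$$\log_2\frac{3(4J)^m}{Q(0)\,|y-v(0)|}.$$
Integrate over $y$ and apply the one-dimensional area formula. This gives
$$\int_{-h}^h|v'(z)|\,\mathbf 1\{|v(z)|\le2\}\,dz\le Cm\log K.\tag{7}$$

**Step 4: integration by parts.** We have
$$\big|\partial_{t_i}\big(\xi(\kappa_j)(V_j\theta)_i\big)\big|\le C|\theta|\,\|\partial_{t_i}V_j\|_F\,\mathbf 1\{\kappa_j\le2\}.$$
The matrix $V_j$ has at most $Jm$ entries. Also $\varrho\le1/h$, $\int|\varrho'|=2/h$ and $\varrho(\pm h)=0$. Integrate (6) against $\xi(\kappa_j)\prod_i\varrho(t_i)$, integrate by parts in each of the at most $J$ times, and use (7). After averaging over $j$ and the word,
$$\Big|\int\frac d{d\tau}f(ge^{\tau w})\Big|_{\tau=0}\,\mu'(dg)\Big|\le\frac{CJ^2m^2\log K}h\,|w|_\Lambda\|f\|_\infty.$$
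Apply this to $g\mapsto f(ge^{\tau w})$ and integrate over $\tau\in[0,1]$. Taking the supremum over smooth $f$ with $|f|\le1$ proves the lemma. ∎

## D A weighted Poincaré inequality

**Lemma 6.** *If $\nu$ is a base law on $\mathbb R^k$ with $k\ge2$, then every bounded Lipschitz $F$ satisfies*
$$\operatorname{Var}_\nu F\le16\kappa^2\mathcal I,\qquad\text{where }\mathcal I=\int|z|^2|\nabla F|^2d\nu.$$

*Proof.* Let $\mathcal B$ be the ball of radius $r=\kappa^{-1/2}$ about the origin. On it, $0\le V\le1/2$.

Under the uniform law on $\mathcal B$, the direction $z/|z|$ is uniform on the sphere, and $\log(r/|z|)$ is an independent exponential variable of rate $k$. Their Poincaré constants are $1/(k-1)$ and $4/k^2$, both at most one. Let $\bar F$ be the uniform average of $F$ on $\mathcal B$. Tensorisation and comparison of densities give $\int_{\mathcal B}(F-\bar F)^2d\nu\le2\mathcal I$.

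Put $\tilde F=\bar F+(1\wedge|z|/r)(F-\bar F)$. Then $\|F-\tilde F\|_2^2\le2\mathcal I$, and
$$|\nabla\tilde F|\le r^{-1}\big(|z||\nabla F|+|F-\bar F|\mathbf 1_{\mathcal B}\big).$$
The Poincaré inequality for $\nu$ gives $\operatorname{Var}\tilde F\le6\kappa^2\mathcal I$. Hence $\operatorname{Var}F\le12\kappa^2\mathcal I+4\mathcal I\le16\kappa^2\mathcal I$. ∎
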